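# LIMIT LAWS FOR INSTABILITY AND CROSS-VALIDATION IN HIGH-DIMENSIONAL GAUSSIAN SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

Breiman (1996) blamed instability for the poor showing of leave-one-out cross-validation in subset selection. We find the exact size of this effect for best subsets regression with $N$ cases, $M$ independent Gaussian variables and Gaussian noise. We assume that $M/N\to\infty$, that $\log M=o(N)$ and that the true model has $o(\kappa)$ variables, where $\kappa=N/\log(M/N)$.

At sizes of order $\kappa$, the nearly best subsets form almost disjoint clusters whose residual sums of squares are spaced like a Poisson process. Deleting one case replaces almost every selected variable with positive limiting probability. The leave-one-out estimates at different multiples of $\kappa$ converge to independent, nondegenerate random variables with explicit laws.

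If sizes up to a fixed multiple of $\kappa$ are offered, leave-one-out asymptotically selects the largest, and its predictive loss is an explicit positive multiple of $N$. The same is true when any fixed number of cases is left out. Leaving out $d$ cases, with $\log N\ll d\le N/2$, gives loss $o_P(N)$.

## 1. Introduction.

1.1. *How large can the predictive loss be?* Best subsets regression produces one predictor of each size. The statistician estimates their prediction errors and keeps the apparent winner. Breiman (1996) compared this choice with the "crystal ball" choice, which uses the true errors, and called the difference in prediction error the predictive loss.

For subset selection among $M$ orthogonal variables, his calculations give a loss of order $M^{1/3}$ with a test set and $M^{3/7}$ with the little bootstrap. Both are negligible next to the prediction error itself. For random designs he relied on simulations of forward selection. Like those of Breiman and Spector (1992), they put leave-one-out somewhat behind leave-many-out. He noticed that the leave-one-out curve tends to reach its minimum in a deep, narrow hole.

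Two questions remain. What does that curve converge to? Is the loss still negligible, as in the orthogonal calculations? For best subsets with many Gaussian variables we answer both. The curve has a random limit at each size, and the loss is as large as overfitting can make it.

1.2. *An example.* Take $M=N^2$ independent standard normal variables, five nonzero coefficients and standard normal noise. Offer all sizes up to $K=N/\log N$.

The crystal ball choice has prediction error per case tending to $1$. So does the choice made by tenfold cross-validation. Leave-one-out chooses $(1-o_P(1))K$ variables. The error it reports tends to $e^{-2}\approx0.14$, and the true error tends to $2-e^{-2}\approx1.86$.

1.3. *Where the holes come from.* The best subset of a given size has rivals built from almost entirely different variables. Their residual sums of squares exceed the minimum by random amounts of order one, which is also the contribution of a single case.

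When the nearest rival is close behind, deleting a case often changes the winner, and the new winner predicts that case badly. When it is far behind, few deletions matter, and leave-one-out nearly reproduces the training error. The gaps at well separated sizes are asymptotically independent. Some size near the largest therefore has a wide gap and a very low estimated error.

## 2. Organization of the article.

Section 3 sets out the model. Section 4 describes the competing subsets, Section 5 gives the limit law of cross-validation, and Section 6 finds the predictive loss. Section 7 discusses limitations. The longer proofs are in the Appendix.

Arlot and Celisse (2010) survey earlier work on cross-validation. Shao (1993) showed that leave-one-out can retain superfluous variables in fixed dimension, where their cost per case vanishes. Kearns and Ron (1999) and Nachum, Urbanke and Weinberger (2025) give lower bounds on the error of cross-validation for specially chosen algorithms or distributions. For a stable procedure, ridge regression, leave-one-out is uniformly consistent in high dimensions [Patil, Wei, Rinaldo and Tibshirani (2021)].

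Gamarnik and Zadik (2017) used moment methods to study the optimal error and the overlaps of sparse fits with binary coefficients. Our Section A1 is in that tradition. Obuchi, Nakanishi-Ohno, Okada and Kabashima (2018) studied best subsets by the nonrigorous replica method. We have not found the limit laws below in the literature.

The Poisson process that appears is that of the random energy model [Derrida (1981)]. Identifying it through small perturbations of the data is an idea from spin glass theory; see Ruzmaikina and Aizenman (2005) and Subag and Zeitouni (2017). Here three perturbations are combined. Moving one column bounds the density of rivals from above. Deleting one row shows that movement inside a cluster has no effect on prediction. The identity behind the little bootstrap [Breiman (1992, 1996)] then forces the density bound to be attained.

## 3. Definitions.

3.1. *The model.* Let $y=X\beta^*+\varepsilon$, where $X$ is $N\times M$ and all entries of $X$ and $\varepsilon$ are independent $N(0,1)$. Other noise variances follow by scaling. The support $S^*$ of $\beta^*$ has $s$ elements, and the nonzero coefficients are arbitrary. Put $\ell=\log(M/N)$ and $\kappa=N/\ell$. All limits are taken along sequences with

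$$M/N\to\infty,\qquad \log M=o(N),\qquad s=o(\kappa).\tag{3.1}$$

3.2. *Fits.* A *fit* of size $k$ consists of a set $S$ of $k$ variables and a coefficient vector $\beta$ supported in $S$. We label it by $\gamma=\beta-\beta^*$. Its residual is $e(\gamma)=\varepsilon-X\gamma$, and $\mathrm{RSS}(\gamma)=\|e(\gamma)\|^2$. The best fit $\hat\gamma_k$ minimizes RSS and is almost surely unique at the sizes considered. Write

$$\mathrm{RSS}(k)=\mathrm{RSS}(\hat\gamma_k),\qquad \mathrm{PE}(k)=N(1+\|\hat\gamma_k\|^2).$$

Thus $\mathrm{PE}(k)$ is $N$ times the mean squared error at a new case. The *excess* of a fit is $H(\gamma)=\mathrm{RSS}(\gamma)-\mathrm{RSS}(k)$.

3.3. *Cross-validation.* Take any list of sets of $d$ cases, chosen independently of the data, in which all cases appear equally often. Leave-one-out and $V$-fold cross-validation with equal folds are examples. Draw $\mathscr T$ uniformly from the list, and let $\gamma_k^-$ be the best fit of size $k$ to the cases outside $\mathscr T$. Define

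$$Q_k=\|e_{\mathscr T}(\gamma_k^-)\|^2/d,\qquad \widehat{\mathrm{PE}}(k)=N\,E_{\mathscr T}Q_k .$$

Since $\gamma_k^-$ minimizes $H(\gamma)-\|e_{\mathscr T}(\gamma)\|^2$, comparison with $\hat\gamma_k$ gives

$$H(\gamma_k^-)\le dQ_k,\qquad \widehat{\mathrm{PE}}(k)\ge \mathrm{RSS}(k).\tag{3.2}$$

Let $\hat k$ minimize $\widehat{\mathrm{PE}}(k)$ over $0\le k\le K$. The predictive loss is

$$\mathrm{PL}=\mathrm{PE}(\hat k)-\min_{k\le K}\mathrm{PE}(k).$$

## 4. The competing subsets.

To first order, both the training error and the true error are smooth in $k$. Section A1 shows that, uniformly for $k$ between $s$ and any fixed multiple of $\kappa$,

$$\frac{\mathrm{RSS}(k)}N=e^{-2k/\kappa}+o_P(1),\qquad \frac{\mathrm{PE}(k)}N=2-e^{-2k/\kappa}+o_P(1).\tag{4.1}$$

Instability appears on a finer scale. Suppose that

$$k/\kappa\to a\in(0,\infty),\qquad r=e^{-2a}.\tag{4.2}$$

Define the *leaders* $(S^m,\gamma^m)$ as follows. The first is the best fit of size $k$. Each later one is the best fit of size $k$ that shares at most $k/2$ variables with each earlier leader. Their excesses are $0=H_1\le H_2\le\cdots$.

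THEOREM 4.1. *Assume (3.1) and (4.2).*

(a) *For fixed $m\ne m'$, $|S^m\cap S^{m'}|=o_P(k)$.*

(b) *For fixed $h$, every fit with excess at most $h$ shares all but $o_P(k)$ of its variables with a leader of no greater excess, uniformly over such fits.*

(c) *The spacings $H_{m+1}-H_m$ converge jointly in law to independent exponential variables with means $2r/m$.*

Equivalently, $(H_m)$ converges in law to $H_m^0=P_m-P_1$, where $P_1<P_2<\cdots$ is a Poisson process on the line with intensity $(2r)^{-1}e^{x/(2r)}$.

## 5. What cross-validation estimates.

Let $\mathbf z_0,\mathbf z_1,\dots$ be independent standard normal vectors in $\mathbb R^d$, independent of $H^0$. Put

$$\mathbf e_m=r\mathbf z_0+\sqrt{r(1-r)}\,\mathbf z_m,\qquad J=\arg\min_{m\ge1}\,\{H_m^0-\|\mathbf e_m\|^2\},$$

$$C_d(r)=E\big(\|\mathbf e_J\|^2/d\;\big|\;H^0\big).$$

The vector $\mathbf e_m$ represents the residuals of the $m$th leader on the deleted cases. The index $J$ identifies the winner after deletion.

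THEOREM 5.1. *Assume (3.1) and let $d$ be fixed.*

(a) *Under (4.2), $\gamma_k^-$ shares all but $o_P(k)$ of its variables with a leader whose rank converges in law to $J$. Moreover, $0<P(J>1)<1$.*

(b) *If $k_i/\kappa\to a_i$, where $0<a_1<\dots<a_p<\infty$, then the variables $\widehat{\mathrm{PE}}(k_i)/N$ converge jointly in law to independent variables distributed as $C_d(e^{-2a_i})$.*

(c) *$C_d(r)$ has mean $2-r$ and essential infimum $r$.*

Compare (c) with (4.1). The limiting estimate is correct on average, but its distribution extends all the way down to the training error.

## 6. The predictive loss.

THEOREM 6.1. *Assume (3.1), let $d$ be fixed, and let $K/\kappa\to\alpha\in(0,\infty)$. Then, in probability,*

$$\frac{\hat k}K\to1,\qquad \frac{\widehat{\mathrm{PE}}(\hat k)}N\to e^{-2\alpha},\qquad \frac{\mathrm{PE}(\hat k)}N\to2-e^{-2\alpha},\qquad \frac{\mathrm{PL}}N\to1-e^{-2\alpha}.$$

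PROOF. Fix $\delta>0$. By Theorem 5.1(c), the probability that $C_d(e^{-2a})<e^{-2\alpha}+\delta$ is positive for every $a$ in an interval to the left of $\alpha$. It therefore exceeds some $q>0$ for infinitely many such $a$. Applying Theorem 5.1(b) to $p$ of them gives

$$\limsup P\big(\widehat{\mathrm{PE}}(\hat k)/N\ge e^{-2\alpha}+\delta\big)\le(1-q)^p,$$

and $p$ is arbitrary. By (3.2),

$$\mathrm{RSS}(K)\le\mathrm{RSS}(\hat k)\le\widehat{\mathrm{PE}}(\hat k)\le N(e^{-2\alpha}+o_P(1)).$$

All four limits now follow from (4.1) and the monotonicity of $\mathrm{RSS}(k)$. ∎

By (4.1), no rule that chooses a size in $[s,K]$ has a larger limiting loss.

The theorem holds along every sequence satisfying (3.1), so it also applies when $M$ is a large fixed multiple of $N$. Given $\alpha,\delta>0$, there is a constant $C$ with the following property. If $M\ge CN$, $N\ge C\log M$, $s\le\kappa/C$ and $K=\lfloor\alpha\kappa\rfloor$, then leave-one-out has $\mathrm{PL}\ge(1-e^{-2\alpha}-\delta)N$ with probability at least $1-\delta$. Otherwise, counterexamples with $C\to\infty$ would contradict the theorem.

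A much easier argument shows that the loss is avoidable.

THEOREM 6.2. *Assume (3.1) and $K/\kappa\to\alpha\in(0,\infty)$. If $d/\log N\to\infty$ and $d\le N/2$, then $\mathrm{PL}/N\to0$ in probability.*

## 7. Concluding remarks.

The negligible losses of the orthogonal calculations do not extend to leave-one-out with random designs. The failure needs no collinearity, outliers or misspecification, and it occurs although the true error curve has a smooth deterministic limit.

The proofs use exact minimization and Gaussian data. They do not cover forward selection or the range $M<N$ of Breiman's simulations, and they give no rate of convergence. We also have not located the value of $d$ at which cross-validation begins to work. Theorems 6.1 and 6.2 leave open the range in which $d\to\infty$ and $d=O(\log N)$.

## APPENDIX

Write $Z=[\varepsilon,X]$ and $\Gamma=Z^tZ$. The RSS of every fit is a function of $\Gamma$. Given $\Gamma$, the matrix $Z$ is a uniformly random rotation of a fixed matrix.

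The width of a bounded set $T$ is $w(T)=E\sup_{v\in T}\langle g,v\rangle$, with $g$ standard normal. We use four standard facts; see Davidson and Szarek (2001) and Boucheron, Lugosi and Massart (2013).

- An $L$-Lipschitz map multiplies width by at most $L$ (Sudakov–Fernique).
- $T$ has a $\rho$-net with at most $\exp(Cw(T)^2/\rho^2)$ points (Sudakov).
- $\operatorname{Var}\sup_T\langle g,v\rangle\le\sup_T\|v\|^2$.
- With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times n$ standard normal matrix, $n\le N$, are within $\sqrt n+t$ of $\sqrt N$.

### A1. First-order geometry.

Let $u=\varepsilon/\|\varepsilon\|$, and let $u_S$ be its residual after regression on the columns $X_S$. Put

$$a(S)=|S|/\kappa,\qquad R(S)=\|u_S\|^2,\qquad b(S)=-\tfrac12\log R(S),$$

$$\Delta(S,S')=\langle u_S,u_{S'}\rangle-R(S)R(S')/R(S\cap S').$$

Let $\Xi(S)$ be the largest distance from $1$ of a singular value of $X_S/\sqrt N$. Fix $A$ larger than three times every limit of $k/\kappa$ under consideration.

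LEMMA 1. *There are events $\mathscr G$, determined by $\Gamma$, with $P(\mathscr G)\to1$, on which $\|\varepsilon\|^2/N=1+o(1)$ and*

$$b(S)+\tfrac14\Xi(S\cup S')^2\le a(S\cup S')+o(1),\tag{A.1}$$

$$b(S)+b(S')-b(S\cap S')+\tfrac14\Delta(S,S')^2\le a(S\cup S')+o(1),\tag{A.2}$$

$$\max_{|S|=m}b(S)\ge m/\kappa-o(1).\tag{A.3}$$

*The error terms are deterministic and uniform over $|S\cup S'|\le A\kappa$ and $m\le A\kappa$.*

PROOF. Let $I=S\cap S'$, $n_1=N-|S'|$, $n_2=|S'\setminus I|$ and $n=n_1+n_2$. Given $\varepsilon$ and $X_S$, the ratio $R(S')/R(I)$ is $\mathrm{Beta}(n_1/2,n_2/2)$. The Chernoff bound gives

$$P\big(b(S')-b(I)\ge x\big)\le e^{-n_1x}(n/n_1)^{n_1/2}(n/n_2)^{n_2/2}=e^{-n_1x+o(N)}.$$

The corresponding bound holds for $b(S)$, which is independent of $X$ because $u$ is uniform on the sphere.

Next, $u_{S'}=\{R(S')/R(I)\}u_I+v$ with $\|v\|\le1$. Given $\varepsilon$, $X_S$ and $R(S')$, the direction of $v$ is uniform in the orthogonal complement of $u$ and $X_I$. Hence $\Delta=\langle u_S,v\rangle$ has conditional tail at most $2e^{-(n-1)t^2/2}$.

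These bounds and the singular value bound show that the left side $L$ of either (A.1) or (A.2) satisfies $Ee^{(1-\delta)NL}\le e^{o(N)}$ for every fixed $\delta\in(0,1)$. The number of pairs with $|S\cup S'|=m$ is at most $\binom Mm3^m\le e^{Nm/\kappa+o(N)}$. Markov's inequality and a union bound prove (A.1) and (A.2).

For (A.3), form $\lfloor A\kappa\rfloor$ disjoint blocks of at least $e^\ell$ columns, and add the best column from each block in turn. A single new column multiplies $R$ by a variable whose density is at least $c\sqrt N\,t^{N/2}(1-t)^{-1/2}$. Integrate over the values of $t$ with $0\le-\frac N2\log t-(1-\delta)\ell\le1$. The column then increases $b$ by at least $(1-\delta)/\kappa$ with probability at least $c'e^{-(1-\delta)\ell}/\sqrt\ell$. Each block contains such a column with conditional probability $1-o(1)$, so only $o_P(\kappa)$ blocks fail. ∎

Consider any sequence of data sets in $\mathscr G$, and sets with $a(S)\le A/3$. Call a set *tight* if $b(S)=a(S)+o(1)$. Call a fit *tight* if $\mathrm{RSS}(\gamma)/N\le e^{-2a(S)}+o(1)$. The sequences are arbitrary, so the conclusions below are uniform.

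Put $\phi(t)=1-e^{-2t}$ and $c=X^tu/\sqrt N$. Let $c_I$ be $c$ with its coordinates outside $I$ set to zero. On sets of equal size use the distance $D(S,S')=a(S\setminus S')$. For fixed $\Lambda\ge1$, let $\pi_S$ be the distribution on $S\setminus S^*$ with

$$\pi_S(j)\propto\exp(-\Lambda\kappa c_j^2).$$

For large $\Lambda$ it favors the weakest variables in $S$.

LEMMA 2. (a) *If $S$ is tight, $S\subset U$ and $|U\setminus S|=o(\kappa)$, then $\Xi(U)=o(1)$. For $I\subset U$, $\|c_I\|^2\le\phi(a(I))+o(1)$, with asymptotic equality exactly when $I$ is tight.*

(b) *The best fit of size $k\ge s$ is tight. For any tight fit, $S$ is tight and*

$$\|\gamma-c_S\|=o(1),\qquad\|\gamma\|^2=\phi(a(S))+o(1),\qquad\|e(\gamma)/\sqrt N-u_S\|=o(1).$$

(c) *Under (4.2), two tight fits of size $k$ at distance $D$, with residuals $e$ and $e'$, satisfy*

$$\langle e,e'\rangle/N=re^{-2D}+o(1),\qquad\|\gamma-\gamma'\|=(e^D+o(1))\,\|e-e'\|/\sqrt N.$$

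(d) *Tight sets of equal size satisfy $D(S',S'')\le\max\{D(S,S'),D(S,S'')\}+o(1)$.*

(e) *Under (4.2), let $S$ be tight of size $k$. Then $\kappa c_j^2\ge r$ for all but $o(\kappa)$ indices $j\in S$, and eventually $\max_j\pi_S(j)\le e^{3\Lambda}/k$. If $S'$ is tight, of any size, and $a(S\setminus S')\ge\eta_0>0$, then*

$$\pi_S(S')\le(a/\eta_0)e^{-2r\eta_0\Lambda}+o(1).$$

PROOF. (a) Inequality (A.1) gives $\Xi(U)=o(1)$. Hence $R(I)=1-\|c_I\|^2+o(1)$. Now apply (A.1) to $I$.

(b) Adjoining $S^*$ to a set of size $k-s$ from (A.3), and padding to size $k$, shows that the best fit is tight. For any tight fit, $U=S\cup S^*$ is tight and contains the support of $\gamma$. By (a),

$$\mathrm{RSS}(\gamma)/N=1-\|c_U\|^2+\|\gamma-c_U\|^2+o(1),\qquad \|c_{S^*}\|=o(1).$$

The assertions follow, and with them (4.1).

(c) If $S$ and $S'$ are tight, (A.2) gives $b(S\cap S')\ge a(S\cap S')+\Delta^2/4-o(1)$. By (A.1), *the intersection of two tight sets is tight*, and $\Delta=o(1)$. This proves the first formula. Also,

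$$\|\gamma-\gamma'\|^2=2\{\phi(a)-\phi(a-D)\}+o(1)=2r(e^{2D}-1)+o(1).$$

This proves the second formula when $D$ stays away from zero. When $D\to0$, use (a).

(d) The sets $I=S\cap S'$ and $I'=S\cap S''$ are tight. By (a),

$$\phi(a(I\cup I'))+\phi(a(I\cap I'))\ge\phi(a(I))+\phi(a(I'))-o(1).$$

Strict concavity of $\phi$ forces $\min\{a(I\setminus I'),a(I'\setminus I)\}=o(1)$, which gives (d).

(e) Let $I$ be tight with $a(I)\to t$. For $L\subset I$, part (a) and concavity give $\|c_L\|^2\ge\phi'(t)a(L)-o(1)$. So all but $o(\kappa)$ elements of $I$ have $\kappa c_j^2\ge\phi'(t)-o(1)$. Taking $I=S$ proves the first claim, because $\phi'(a)=2r$. The mean of $\kappa c_j^2$ over $S$ tends to $\phi(a)/a\le2$, and Jensen's inequality proves the second.

Now take $I=S\cap S'$, passing to a subsequence on which $a(I)\to t$. The mean of $\kappa c_j^2$ over $S\setminus I$ tends to

$$\frac{\phi(a)-\phi(t)}{a-t}\le\phi'(t)-2r\eta_0 .$$

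Up to errors $o(\kappa)$, the unnormalized weight of $I$ is at most $a\kappa e^{-\Lambda\phi'(t)}$. By Jensen's inequality, that of $S\setminus I$ is at least $\eta_0\kappa e^{-\Lambda(\phi'(t)-2r\eta_0)}$. ∎

LEMMA 3. *There is a constant $B$ such that, with probability tending to one, $\|\gamma_k^-\|\le B$ for all $s\le k\le A\kappa/3$ and all deleted sets of at most $N/2$ cases.*

PROOF. By (A.1), $\|X_U\|\le B_1\sqrt N$ for all $|U|\le A\kappa$. For a fixed unit vector $v$ and a fixed set of at least $N/2$ rows, the restriction of $Xv$ has norm at most $2\rho\sqrt N$ with probability at most $(C\rho)^{N/2}$.

Take a union over $2^N$ sets of rows, $e^{AN+o(N)}$ supports, and $(\rho/B_1)$-nets of size $e^{o(N)}$. For small fixed $\rho$, all these submatrices have singular values at least $\rho\sqrt N$. Since $\gamma=0$ is a fit, the restriction of $X\gamma_k^-$ to the retained rows has norm at most $2\|\varepsilon\|$. ∎

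Given the retained cases, $Q_k$ is distributed as $(1+\|\gamma_k^-\|^2)\chi_d^2/d$. Therefore

$$E\big[Q_k^2;\ \|\gamma_k^-\|\le B\big]\le3(1+B^2)^2.\tag{A.4}$$

### A2. A little bootstrap calculation.

Assume (4.2) from here through Section A5. Let $\mathscr N(h)$ be the set of fits with excess at most $h$. On $\mathscr G$ these fits are tight. For an independent $g\sim N(0,I_N)$, put

$$G(\gamma)=\langle g,e(\hat\gamma_k)-e(\gamma)\rangle/\sqrt N,\qquad\Psi_t=\max_\gamma\{2tG(\gamma)-H(\gamma)\}.$$

LEMMA 4. *For fixed $t>0$, $E\Psi_t\to t^2(1-r)$. Both $\Psi_t$ and the excess of its maximizer are bounded in $L^2$. For fixed $h$, the width of $\mathscr N(h)$ is $O_P(1)$, as are its covering numbers at any fixed radius.*

PROOF. Replace $\varepsilon$ by $\varepsilon_t=\varepsilon+tg/\sqrt N$. Let $F_t$ be the new minimum RSS and $\hat e_t$ the new optimal residual, so that $\|\hat e_t\|\le\|\varepsilon_t\|$. With $B_t=\langle g,\hat e_t\rangle/\sqrt N$,

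$$2\int_0^tB_\tau\,d\tau=F_t-F_0=2tB_0+t^2\|g\|^2/N-\Psi_t.\tag{A.5}$$

As in Theorem 3.1 of Breiman (1996), regress the added noise on the total noise:

$$g=\frac{t\sqrt N}{N+t^2}\,\varepsilon_t+g_t .$$

Here $g_t$ is centered normal, has covariance at most $I$, and is independent of $(X,\varepsilon_t)$. Thus $B_t$ is bounded in $L^2$, and $EB_t=tE\langle\varepsilon_t,\hat e_t\rangle/(N+t^2)$.

Since $\|\varepsilon_t-\varepsilon\|=O_P(1)$, the new best fit is tight for the original data. Lemma 2(b) gives $EB_t\to tr$, and (A.5) gives the limit of $E\Psi_t$.

The maximizer $\tilde\gamma$ is the new best fit, and

$$\Psi_t+H(\tilde\gamma)=2t\big(B_0-B_t+t\|g\|^2/N\big).$$

Both terms on the left are nonnegative, which proves the $L^2$ bounds. Finally, $2\sup_{\mathscr N(h)}G\le\Psi_1+h$. Apply Lemma 2(c) and the Sudakov–Fernique and Sudakov inequalities. ∎

The next lemma rules out near ties. Say that a fit is *$(\rho,\tau)$-minimal* if no fit whose residual is within $\rho\sqrt N$ of its own improves on its RSS by more than $\tau$.

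LEMMA 5. *Fix $h,\rho>0$ and let $\tau\to0$. With probability tending to one, any two $(\rho,\tau)$-minimal fits in $\mathscr N(h)$ whose excesses differ by at most $\tau$ have residuals within $3\rho\sqrt N$ of each other.*

PROOF. Write $\varepsilon=\varepsilon^\circ+g/\sqrt N$ with independent normal summands, and mark quantities computed from $\varepsilon^\circ$ by a circle. Up to a term not depending on the fit, $\mathrm{RSS}=H^\circ-2G^\circ$. On $\mathscr N(h)$, therefore,

$$H^\circ=2(H^\circ-2G^\circ)+(4G^\circ-H^\circ)\le2h+\Psi_2^\circ .$$

Lemma 4 applies to $\varepsilon^\circ$ after rescaling. So it suffices to consider fits in $\mathscr N^\circ(h')$ for fixed $h'$.

Without using $g$, divide their residuals into $O_P(1)$ cells of diameter at most $\rho\sqrt N$. Consider two cells containing points more than $3\rho\sqrt N$ apart. As $g$ moves in the direction joining those points, the difference between the infima of RSS over the two cells changes monotonically, at rate at least $2\rho$. This difference lies in $[-3\tau,3\tau]$ with conditional probability $O(\tau/\rho)$. A union over pairs of cells finishes the proof. ∎

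### A3. Movement inside a cluster.

A set of small diameter can have large width. We must show that this does not happen inside $\mathscr N(h)$. The first lemma adapts the concentration proof of Dvoretzky's theorem [Milman (1971)].

LEMMA 6. *Given $W,\delta,\theta'>0$, there is $\theta>0$ with the following property. Let $T$ be compact, in any dimension, and let $z$ be standard normal with $E\sup_T|\langle z,v\rangle|\le W$. With probability at least $1-\delta$, whenever $v_+,v_-\in T$ satisfy*

$$\|v_+-v_-\|\le\theta,\qquad\pm\langle z,v_\pm\rangle\ge\omega>\delta,$$

*the set $\{v\in T:|\langle z,v\rangle|\le\delta\}$ has a subset of diameter at most $\theta'$ and width at least $\omega-\delta$.*

PROOF. We choose small constants $\tau$, $\rho$ and $\theta$, in that order. Let $F$ be the span of a $\rho$-net of $T$. Its dimension is bounded in terms of $W/\rho$. Let $\Pi$ project onto $F^\perp$, so that $\|\Pi v\|\le\rho$ on $T$, and put $z_F=z-\Pi z$.

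With probability at least $1-\delta/2$, we have $\sup_T|\langle z_F,v\rangle|\le4W/\delta$ and $\|z_F\|\le L$, where $L=L(W,\rho,\delta)$. Condition on such a $z_F$ and take $\theta=\tau/(2L)$. For $m\in\tau\mathbb Z$, put

$$T_m=\{v\in T:|\langle z_F,v\rangle-m|\le\tau\},\qquad w_m=w(\Pi T_m)\le W.$$

The number of nonempty $T_m$ is bounded independently of $\rho$, and any two points within distance $\theta$ lie in a common $T_m$.

Let $z'$ be an independent copy of $z$, and consider the planar sets

$$\mathscr P_m=\{(\langle z,\Pi v\rangle,\langle z',\Pi v\rangle):v\in T_m\}.$$

In each unit direction, the support function of $\mathscr P_m$ has mean $w_m$ and variance at most $\rho^2$. Apply Chebyshev's inequality on a fine finite net of directions. For small $\rho$, with probability at least $1-\delta/4$, every one of these support functions is within $\tau$ of its $w_m$ in all directions. Call this event $\mathscr E$.

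On $\mathscr E$, the set $\mathscr P_m$ lies in the disc of radius $w_m+\tau$. By expanding a square, it comes within $\tau'=(4W\tau+\tau^2)^{1/2}$ of every point on the circle of radius $w_m$.

If $v_\pm\in T_m$ are as in the statement, then $w_m\ge\omega+|m|-2\tau$ on $\mathscr E$. Use the point $(-m,(w_m^2-m^2)^{1/2})$ of the circle. It yields $v\in T$ with

$$|\langle z,v\rangle|\le\tau+\tau',\qquad\langle z',\Pi v\rangle\ge\omega-2\tau-\tau'.\tag{A.6}$$

Outside a further set of $z$ of probability at most $\delta/2$, we have $P(\mathscr E\mid z)\ge1/2$. Divide $\{v\in T:|\langle z,v\rangle|\le\tau+\tau'\}$ into at most $n=n(W,\theta')$ pieces of diameter at most $\theta'$. Some piece $T'$ contains a solution of (A.6) with conditional probability at least $1/(2n)$. By Chebyshev's inequality,

$$w(T')\ge w(\Pi T')\ge\omega-2\tau-\tau'-\rho\sqrt{2n}.$$

Take $2\tau+\tau'\le\delta/2$ and $\rho\sqrt{2n}\le\delta/2$. ∎

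Let $\Omega(h,\theta)$ be the supremum of the widths of subsets of $\mathscr N(h)$ with diameter at most $\theta$. Set it equal to zero for $h<0$.

LEMMA 7. *If $h$ is fixed and $\theta_N\to0$, then $\Omega(h,\theta_N)\to0$ in probability. Consequently, on any subset of $\mathscr N(h)$ that is determined by $\Gamma$ and has diameter $o(1)$, the oscillations of $G(\gamma)$ and of a given residual coordinate $e_n(\gamma)$ are $o_P(1)$.*

PROOF. We claim that, for fixed $h$, $\omega>\omega'>0$ and $\theta'>0$, the event

$$\mathscr B=\mathscr G\cap\{\Omega(h,\theta_N)>\omega,\ \ \Omega(h-\omega^2/2,\theta')\le\omega'\}$$

has probability tending to zero. The same then holds when $\theta'\to0$ slowly enough. Iterate this, keeping all the width thresholds above $\omega/2$. Each step lowers $h$ by at least $\omega^2/8$, so after finitely many steps it is negative. The claim therefore implies the first assertion.

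Identify a fit with $v=(1,-\gamma)$, and let $z$ be the first row of $Z$. Then $e_1(\gamma)=\langle z,v\rangle$. Fix a small $\delta>0$. The event $\mathscr B$ is determined by $\Gamma$. On it, use $\Gamma$ to choose $T\subset\mathscr N(h)$ with diameter at most $\theta_N$ and width greater than $\omega$, and a point $v_0\in T$.

Given $\Gamma$, the process $\langle z,v\rangle$ has the law of $\langle g,Zv\rangle/\|g\|$. By Lemma 2(c), $Z/\sqrt N$ preserves distances in $T$ up to a factor $1+o(1)$. The Sudakov–Fernique inequality and the variance bound show that

$$\sup_T\pm\langle z,v-v_0\rangle\ge\omega-\delta/2$$

for both signs, with conditional probability tending to one. Also, $|\langle z,v_0\rangle|\le\delta$ has conditional probability bounded away from zero.

Let $\mathscr C$ be the event that there are $v_\pm\in\mathscr N(h)$ within distance $\theta_N$ of each other with $\pm\langle z,v_\pm\rangle\ge\omega-2\delta$. We have shown that $P(\mathscr B\cap\mathscr C)\ge c_\delta P(\mathscr B)$ eventually, with $c_\delta>0$. It remains to prove that $P(\mathscr B\cap\mathscr C)\to0$.

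Delete the first case. The minimum RSS falls by an amount $\zeta\ge0$. This amount is at most the squared leave-one-out residual, so it is $O_P(1)$. Let $\mathscr N_-(t)$ be the set of fits with excess at most $t$ for the remaining cases. For fixed $t$ it is independent of $z$, and its width and radius are $O_P(1)$ by Lemmas 2 and 4.

On $\mathscr C$, both $v_\pm$ belong to $\mathscr N_-(t)$, where $t$ is $h+\zeta-(\omega-2\delta)^2$ rounded up to a multiple of $\delta$. With probability as near one as desired, $t$ belongs to a fixed finite set. Apply Lemma 6, with arbitrarily small tolerance, to each of the corresponding sets $\mathscr N_-(t)$.

Outside an event of probability $o(1)$, we obtain $T'\subset\mathscr N_-(t)$ with diameter at most $\theta'$ and width at least $\omega-3\delta$, on which $|\langle z,v\rangle|\le\delta$. Restoring the first case, every fit in $T'$ has excess at most

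$$h-(\omega-2\delta)^2+\delta+\delta^2 .$$

For small $\delta$ this is below $h-\omega^2/2$, and $\omega-3\delta>\omega'$. So $\mathscr B$ does not occur, and the claim is proved.

The last assertion follows from the same conditional representation and the Sudakov–Fernique inequality. ∎

### A4. Moving one cluster.

Fix $0<\eta_0<a/4$, and draw $\eta$ uniformly from $[\eta_0,2\eta_0]$, independently of everything else. For now, define each leader to be the best fit at distance $D\ge\eta$ from all earlier leaders. We return to the definition of Section 4 in A5.

For fixed $h$, Lemmas 2(c) and 4 give an $(\eta_0/2)$-net of $\mathscr N(h)$ in the distance $D$ with $O_P(1)$ points. By Lemma 2(d), every distance in $\mathscr N(h)$ exceeding $3\eta_0/4$ is within $o(1)$ of a distance between net points. With probability tending to one, $\eta$ avoids these small intervals.

Lemma 2(d) then makes $D<\eta$ an equivalence relation on $\mathscr N(h)$. Call its classes *clusters*. There are $O_P(1)$ of them, and the leaders in $\mathscr N(h)$ are their best fits. By Lemma 5, distinct leaders of bounded excess have no ties in the limit.

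Fix $d$. Let $Y$ be a vector of finitely many values $\widehat{\mathrm{PE}}(k')/N$, each with $k'/\kappa$ tending to a limit in $(0,a)$. It is $O_P(1)$ by Lemma 3 and (A.4).

LEMMA 8. *Let $\mu$ be a subsequential limit law of $(Y,H_1,H_2,\dots)$, with infinite excesses allowed. Under $\mu$, for all $m\ge1$ and $x>0$,*

$$P(H_{m+1}\ge H_m+x\mid Y,H_1,\dots,H_m)\ge e^{-mx/(2r)}.\tag{A.7}$$

PROOF. Let $O_l=\{H_{l-1}+x<H_l<\infty\}$, with $H_0=-\infty$. For $l\ge2$, let $\sigma_l$ lower $H_l$ by $x$. Let $\sigma_1$ raise all of $H_2,H_3,\dots$ by $x$. These maps leave $Y$ unchanged. We prove that

$$\int_{O_l}f\circ\sigma_l\,d\mu\le e^{x/(2r)}\int f\,d\mu\qquad(f\ge0).\tag{A.8}$$

Since there are no ties, $\sigma_1,\dots,\sigma_m$ can be applied in succession whenever $H_m<\infty$. Their composition preserves $(Y,H_1,\dots,H_m)$ and raises $H_{m+1}$ by $x$. Thus (A.8) implies (A.7).

It suffices to take $f$ bounded and uniformly continuous, and to replace $O_l$ by $O=\{H_{l-1}+x+\delta<H_l<h_0\}$. Work on the event that the data satisfy $O$. Call an event *negligible* if its probability tends to zero when first $N\to\infty$ and then $\Lambda\to\infty$. We discard such events as we go. Statements about bounded excess are made for an arbitrary fixed bound.

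*Step 1: the perturbation.* Call $j\in S\setminus S^*$ *regular* for a tight fit if $\kappa c_j^2\ge r$ and $|\gamma_j/c_j-1|\le\tau_N$. If $\tau_N\to0$ slowly enough, Lemma 2(b) and (e) show that all but $o(\kappa)$ indices are regular.

Draw $j$ from $\pi_{S^l}$. By Lemma 2(e), we may assume that $j$ is regular for $\gamma^l$ and belongs to no other leader of bounded excess.

Given $\varepsilon$, the component $\xi=\sqrt Nc_j$ of column $j$ along $u$ is standard normal and independent of the rest of the data. Replace it by

$$\xi'=\operatorname{sgn}(\xi)\sqrt{\xi^2+x/r}.$$

Call the new data $Z'$, and use primes for quantities computed from them. We have $\xi^2\ge r\ell\to\infty$. On this range the density of the image is at most $(1+o(1))e^{x/(2r)}$ times the normal density.

Sum this bound over the possible values of $j$. If $\pi_{S^l}(j)\le p(Z',j)$ on a retained event $\mathscr E$, then for all $F\ge0$,

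$$E[F(Z',j);\mathscr E]\le(1+o(1))\,e^{x/(2r)}\,E\sum_jp(Z,j)F(Z,j).\tag{A.9}$$

Fits that omit $j$ keep their RSS. For a tight fit of size $k$ for which $j$ is regular, we have $\gamma_j(\xi'-\xi)\sim x/(2r\sqrt N)$ and $\langle e(\gamma),u\rangle\sim r\sqrt N$. Therefore

$$\mathrm{RSS}'(\gamma)=\mathrm{RSS}(\gamma)-x+o(1).\tag{A.10}$$

Reversing the calculation gives (A.10) also when the fit is tight, and $j$ regular, for $Z'$.

*Step 2: a rough comparison.* The index $j$ belongs to one of the first $l$ leaders of $Z'$. Otherwise, induction shows that the first $l-1$ leaders are unchanged. By (A.10), $\gamma^l$ would then beat every eligible fit that omits $j$, a contradiction.

So (A.9) holds with

$$p(Z,j)=e^{3\Lambda}k^{-1}1\{j\in S^1\cup\dots\cup S^l\}.$$

For fixed $\Lambda$, this transfers to $Z'$ every property that holds with probability tending to one. It also transfers every property that fails for only $o_P(\kappa)$ indices of these leaders. We may thus assume that $Z'\in\mathscr G$, that its clusters are well defined, and that $j$ is regular for each of its leaders of bounded excess that contains $j$.

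*Step 3: matching the clusters.* By (A.10), a leader of bounded excess for either data set has bounded excess for the other. It therefore lies in the cluster of exactly one leader of the other. This pairs $\gamma^q$ with a leader $(\tilde S^q,\tilde\gamma^q)$ of $Z'$, and

$$\mathrm{RSS}'(\tilde\gamma^q)\le\mathrm{RSS}'(\gamma^q),\qquad\mathrm{RSS}(\gamma^q)\le\mathrm{RSS}(\tilde\gamma^q).\tag{A.11}$$

No cluster minimum falls by more than $x+o(1)$, and the $l$th falls by that amount. As there are no ties, the rank $l'$ of $\tilde\gamma^l$ in $Z'$ is at most $l$.

Equations (A.10) and (A.11) also give $j\in\tilde S^l$ and $\mathrm{RSS}(\tilde\gamma^l)=\mathrm{RSS}(\gamma^l)+o(1)$. Both fits are then $(\rho,o(1))$-minimal for $Z$, for every small fixed $\rho$. Lemmas 5 and 2(c) give $D(\tilde S^l,S^l)=o(1)$. The perturbation changes $\kappa c_j^2$ by only $x/(r\ell)$, so

$$\pi'_{\tilde S^l}(j)=(1+o(1))\,\pi_{S^l}(j).$$

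Apply (A.9) again. For each $q\le l$,

$$E[F(Z',j);\mathscr E,\ l'=q]\le(1+o(1))\,e^{x/(2r)}\,E\sum_j\pi_{S^q}(j)F(Z,j).\tag{A.12}$$

The limiting constant no longer depends on $\Lambda$. By Lemma 2(e), we may now discard the event that $j$ belongs to another leader of $Z'$ of bounded excess. Then (A.11) shows that the other cluster minima are unchanged. Hence $l'=l$, and $H'$ agrees with $\sigma_lH$ up to $o(1)$ below any fixed bound.

*Step 4: the smaller sizes.* For each size $k'$ used in $Y$, the fit $\gamma_{k'}^-$ is tight with probability tending to one, by (3.2) and (A.4). Since $k-k'$ is of order $\kappa$, Lemma 2(e) shows that this fit contains $j$ with negligible probability. By (A.12), the same holds for $Z'$.

When neither of the two fits contains $j$, they coincide and $Q'_{k'}=Q_{k'}$. On the event in Lemma 3, (A.4) and (A.12) bound the second moments of both variables, independently of $\Lambda$. The Cauchy–Schwarz inequality shows that $Y'-Y\to0$ in probability in the iterated limit.

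Finally, apply (A.12) with $q=l$ and $F=f(Y,H)$. Since $O$ is open, passing to the limit proves (A.8). ∎

### A5. Proofs of Theorems 4.1 and 5.1.

By a diagonal argument, let $\eta_0\to0$ so slowly that (A.7) still holds for every subsequential limit. Only countably many inequalities need to be retained, because (A.7) can be tested with rational $x$ and a countable dense family of compactly supported continuous functions of the conditioning variables.

Take a subsequence along which $Y$, the $H_m$ and the distances $D_{mm'}=D(S^m,S^{m'})$ converge jointly in law. Apply conditional quantile coupling to the successive spacings. By (A.7), this constructs the Poisson excesses $H^0$, independent of $Y$, with

$$H_m\ge H_m^0\quad\text{for all }m.$$

In particular, the number of leaders in $\mathscr N(h)$ is still $O_P(1)$.

Every fit is within distance $2\eta_0\to0$ of a leader of no greater excess. By Lemmas 4 and 7, $\Psi_1$ is therefore approximated in $L^1$ by its maximum over the first $n$ leaders, as first $N\to\infty$ and then $n\to\infty$. Lemmas 4 and 2(c) give

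$$1-r=E\sup_m(2G_m-H_m).$$

Here, given $H$ and $D$, the $G_m$ are centered normal with covariances $re^{-2D_{mm'}}\ge r^2$. Indices with $H_m=\infty$ are omitted.

Let $G_m^0=rz_0+\sqrt{r(1-r)}\,z_m$, with independent standard normal $z_m$. The Sudakov–Fernique inequality gives

$$1-r=E\sup_m(2G_m-H_m)\le E\sup_m(2G_m^0-H_m)\le E\sup_m(2G_m^0-H_m^0).\tag{A.13}$$

Displacing each Poisson point $P_m$ by $-2\sqrt{r(1-r)}\,z_m$ multiplies the intensity by $e^{(1-r)/(2r)}$. This has the same effect as translating the process by $-(1-r)$. So the last term of (A.13) equals $1-r$, and both inequalities are equalities.

Each index attains the last supremum with positive conditional probability. Equality in the second inequality therefore forces $H=H^0$.

For the first inequality, restrict to $m\le n$ and interpolate by $W_m(t)=2\sqrt t\,G_m^0+2\sqrt{1-t}\,G_m-H_m$. Given $H$ and $D$, Gaussian integration by parts shows that the two expected maxima differ by

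$$4\int_0^1\sum_{m<m'\le n}(re^{-2D_{mm'}}-r^2)\,p^{(n)}_{mm'}(t)\,dt .$$

Here $p^{(n)}_{mm'}(t)$ is the density at zero of $W_m-W_{m'}$ on the event that these are the two largest terms. For $t>0$, each $W_m$ has an independent normal component of its own, and the supremum of the other terms is finite. So $p^{(n)}_{mm'}(t)$ decreases to a positive limit as $n\to\infty$. Equality forces $D_{mm'}=a$ for all $m\ne m'$.

The leaders are thus asymptotically disjoint, their excesses converge to $H^0$, and every fit of bounded excess is within $o(1)$ of one of them. It follows that any fixed number of them coincide with the leaders of Section 4, with probability tending to one. This proves Theorem 4.1. It also shows that $H$ is asymptotically independent of $Y$.

We turn to Theorem 5.1, beginning with the limit law. Given $\mathbf z_0$, the points $P_m-\|\mathbf e_m\|^2$ form a Poisson process whose intensity is that of $(P_m)$ multiplied by $E(e^{\|\mathbf e_1\|^2/(2r)}\mid\mathbf z_0)$. This factor is finite, so $J$ exists and is unique.

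The mark $\mathbf e_J$ has the law $N(r\mathbf z_0,r(1-r)I)$ tilted by $e^{\|\mathbf e\|^2/(2r)}$, which is $N(\mathbf z_0,(1-r)I)$. Hence $EC_d(r)=2-r$. Since $\|\mathbf e_J\|\ge\|\mathbf e_1\|$, we also have $C_d(r)\ge r$.

Let the first spacing increase to infinity with the others held fixed. The event $\{J>1\}$ decreases to a null set, while the best index among $m\ge2$ stays the same. By dominated convergence, $C_d(r)\to r$. The first spacing is unbounded and independent of the others. This proves (c) and shows that $P(J=1)>0$. Also $P(J>1)>0$, because $2-r>r$.

Now draw $n$ deleted sets independently from the list. They are disjoint with probability tending to one. Given $\Gamma$, the residual vectors of finitely many leaders are uniformly rotated. Their inner products, divided by $N$, tend to $r$ on the diagonal and $r^2$ off it. So their coordinates on the $n$ deleted sets converge to independent copies of $(\mathbf e_m)$, independent of $\Gamma$.

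By (3.2) and (A.4), each refit $\gamma_k^-$ has excess $O_P(1)$. It lies within $o_P(1)$ of a leader $\gamma^m$ of no greater excess, where $m=O_P(1)$. Lemma 7 gives

$$e_{\mathscr T}(\gamma_k^-)=e_{\mathscr T}(\gamma^m)+o_P(1).$$

Thus $m$ minimizes $H_m-\|e_{\mathscr T}(\gamma^m)\|^2$ up to $o_P(1)$. Uniqueness of $J$ proves (a).

The same argument shows that the $n$ values of $Q_k$ converge, jointly with $H$, to copies of $\|\mathbf e_J\|^2/d$ that are conditionally independent given $H^0$. By (A.4), their average is within $O(n^{-1/2})$ of $\widehat{\mathrm{PE}}(k)/N$ in $L^2$ on the event in Lemma 3. Letting $n\to\infty$, we find that $(H,\widehat{\mathrm{PE}}(k)/N)$ converges in law to $(H^0,C_d(r))$. The variable $C_d(r)$ is a function of $H^0$, which is independent of the limit of $Y$. Induction on the number of sizes proves (b). ∎

### A6. Proof of Theorem 6.2.

Since $d/\log N\to\infty$, the chi-squared tail bound and a union over $k\le K$ give

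$$Q_k=(1+o_P(1))(1+\|\gamma_k^-\|^2)$$

uniformly in $k$. Apply (4.1) to the $N-d$ retained cases. Their value of $\kappa$ lies between $(1/2-o(1))\kappa$ and $\kappa$. Hence $Q_s\to1$ in probability, and $Q_k\ge1+\phi(k/\kappa)-o_P(1)$ uniformly for $s\le k\le K$.

Average over the deleted sets. Use Lemma 3 and (A.4) for $Q_s$, and nonnegativity for the lower bounds. We obtain

$$\widehat{\mathrm{PE}}(s)/N=1+o_P(1),\qquad\widehat{\mathrm{PE}}(k)/N\ge1+\phi(k/\kappa)-o_P(1)\quad(s\le k\le K).$$

So $\hat k=o_P(\kappa)$. The empty set is tight, and Lemma 2(a) then shows that every fit of size $o(\kappa)$ has $\mathrm{RSS}(\gamma)=(1+o(1))N(1+\|\gamma\|^2)$. By (3.2),

$$\mathrm{PE}(\hat k)=(1+o_P(1))\,\mathrm{RSS}(\hat k)\le(1+o_P(1))\,\widehat{\mathrm{PE}}(s)=N(1+o_P(1)).$$

Since $\mathrm{PE}(k)\ge N$ for every $k$, the theorem follows. ∎
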